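# Two Uncertainty Blocks Can Disconnect the Feasible Set of Robust Output Feedback Control at Every Controller Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Zheng proved that the full-order controllers meeting an $\mathcal H_\infty$ robustness constraint form at most two path-connected components, which differ only by a change of coordinates. We show that this fails once the uncertainty has two linear time-invariant blocks. With two scalar blocks, a plant of order $n$ can have at least $2^{n-1}$ components of full-order controllers, and no number of extra controller states joins them. A second-order plant can have a number of components that grows without bound with the controller order. On infinitely many of them the structured singular value is at least one, although its optimal value is zero. With two matrix blocks of growing size and unrestricted controller order, the components can encode the solutions of any 3-CNF formula. In that setting, $\mu$-synthesis is NP-hard to approximate, and it is PSPACE-hard to decide whether an unstructured $\mathcal H_\infty$ design can be deformed, through feasible controllers, into a much better one.

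## I. Introduction

Direct policy search improves a controller by local moves, so its prospects depend on the connectivity of the feasible set. For dynamic output feedback, the known results are encouraging. The stabilizing full-order controllers form at most two path-connected components [2]. Hu and Zheng [1] proved the same under an $\mathcal H_\infty$ constraint. They deduced that, for a coordinate-free cost, each feasible controller is joined by a feasible path to a global minimizer when one exists. Later work established global optimality of nondegenerate stationary points [3], the absence of spurious local minima in full-order LQG control [4], and a benign landscape for mixed $\mathcal H_2/\mathcal H_\infty$ state feedback [5].

An $\mathcal H_\infty$ constraint gives robustness against one uncertainty block. The next case is two blocks, which includes robust performance under a single unstructured uncertainty [6]. Analysis is still convex there, because the structured singular value $\mu$ equals its scaled upper bound [7]. One might therefore expect the results of [1] to extend, at least with additional controller states.

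Existing negative results do not settle this. It is classical that scaled $\mathcal H_\infty$ synthesis is not jointly convex and that $D$–$K$ iteration can miss the optimum [8], [9], although rank-one problems are convex [10]. Exponentially many components occur for static decentralized gains [11], and the static gains stabilizing a segment of plants can form a set that is not simply connected [12]. Both examples restrict the controller. The NP-hardness of complex $\mu$ problems in [13] uses a growing number of blocks, for which evaluating $\mu$ is already hard.

We show that the results of [1] do not extend to two blocks. Two scalar blocks can produce exponentially many components at full order (Theorem 1). For one second-order plant they produce infinitely many suboptimal components as the controller order grows (Theorem 2). Two matrix blocks can encode Boolean formulas (Theorems 3 and 4). To our knowledge, these are the first such bounds with a fixed number of complex blocks and no structure imposed on the controller.

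Our main tool matches the components that survive extra states with the components of an explicit finite-dimensional set. Its proof combines [1] with Glover's formula for the optimal additive stability margin [14]. The idea that a dynamic scaling matters only through finitely many of its values comes from structured interpolation theory [15]. Theorem 2 uses the different branches of the logarithm of a stable, stably invertible function, a device familiar from the design of stable controllers [16].

Section II states the problem. Section III treats scalar blocks, and Section IV treats matrix blocks. Section V works out an example, and Section VI concludes. The appendix contains the proofs for Section IV.

*Notations:* $\|M\|$ is the spectral norm, $\mathbf 1$ is the all-ones vector, $e_i$ is a standard basis vector, and $j=\sqrt{-1}$. For a $2\times2$ block matrix $M$ and $x\in\mathbb C$, we write
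$$M^{[x]}:=\begin{bmatrix}M_{11}&e^{x}M_{12}\\ e^{-x}M_{21}&M_{22}\end{bmatrix}.$$
This is $M$ multiplied by $\operatorname{diag}(e^xI,I)$ on the left and $\operatorname{diag}(e^{-x}I,I)$ on the right.

## II. Preliminaries and Problem Statement

### A. Dynamic output feedback with two uncertainty blocks

All our examples belong to the following special case of the plants in [1]:
$$\dot x=Ax+Bu,\qquad z=u,\qquad y=Cx+w,\qquad x(t)\in\mathbb R^n. \tag{1}$$

**Assumption 1.** The triple $(A,B,C)$ is minimal, $A$ is diagonalizable, and its set of eigenvalues $\mathcal P$ lies in the open right half-plane.

We can then write
$$G(s):=C(sI-A)^{-1}B=\sum_{p\in\mathcal P}\frac{R_p}{s-p},\qquad \sum_{p\in\mathcal P}\operatorname{rank}R_p=n.$$
A controller $\mathsf K$ of order $q$ is a real system
$$\dot\xi=A_{\mathsf K}\xi+B_{\mathsf K}y,\qquad u=C_{\mathsf K}\xi+D_{\mathsf K}y,\qquad \xi(t)\in\mathbb R^q,$$
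with transfer matrix $K(s)$. It is *full-order* if $q=n$, and *stabilizing* if the closed-loop state matrix $A_{\rm cl}$ is Hurwitz. The closed-loop map from $w$ to $z$ is $\mathbf T=K(I-GK)^{-1}$.

Split the inputs and the outputs into two groups each. The uncertainty is $w=\Delta z$, where $\Delta=\operatorname{diag}(\Delta_1,\Delta_2)$ is stable and linear time-invariant. The perturbed plant is thus $G+\Delta$. We speak of *scalar blocks* when $G$ is $2\times2$.

For a matrix $M$, let $1/\mu(M)$ be the least norm of a complex matrix $\operatorname{diag}(\Delta_1,\Delta_2)$ that makes $I-M\Delta$ singular, with $\mu(M)=0$ if there is none. The robust stability margin of a stabilizing controller is the reciprocal of
$$J(\mathsf K):=\sup_{\omega\in\mathbb R\cup\{\infty\}}\mu(\mathbf T(j\omega)),$$
see [6, Ch. 11]. The feasible set at order $q$ and level $\gamma$ is
$$\mathcal K^q_\gamma:=\{\mathsf K\text{ stabilizing, of order }q\mid J(\mathsf K)<\gamma\}.$$
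We write $J^\star$ for the infimum of $J$ over stabilizing controllers of all orders. With a single block, $J$ would equal $\|\mathbf T\|_\infty$, and $\mathcal K_\gamma^n$ would be the set studied in [1].

### B. Problem statement

We want to count components that are not artifacts of the controller's coordinates or order. To *pad* a controller is to append decoupled states $\dot\xi_i=-\xi_i$. Call two controllers with $J<\gamma$ equivalent if, after padding, a path in some $\mathcal K^q_\gamma$ joins them. The equivalence classes are the **persistent components** at level $\gamma$.

If $\mathcal K_\gamma^q$ meets $k$ persistent components, then it has at least $k$ path-connected components, and they stay separate at all higher orders. For a single block there is at most one persistent component.

**Lemma 1.** Consider any generalized plant of order $\nu$ that is stabilizable from $u$, detectable from $y$, and has no direct term from $u$ to $y$. Call a controller admissible if it is stabilizing and its closed-loop $\mathcal H_\infty$ norm is less than $\gamma$.

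1. If an admissible controller exists, then one of order $\nu$ exists.
2. After padding, any two admissible controllers are joined by a path of admissible controllers.

*Proof.* The first statement is in [17]. For the second, choose $q$ larger than $\nu$ and both controller orders. Pad the plant and both controllers to order $q$. The controllers are now full-order and non-minimal. By [1, Theorem 3], the set of admissible full-order controllers is path-connected whenever it contains a non-minimal one. $\square$

We ask how many persistent components two blocks can create, and whether each contains nearly optimal controllers.

## III. Disconnectivity of $\mathcal K_\gamma^q$

The basic mechanism is visible with one state.

**Example 1.** Let $\dot x=x+u_1+u_2$ and $y_i=x+w_i$ for $i=1,2$. The uncertainty $w_i=\Delta_iu_i$ is crosstalk from actuator $i$ to sensor $i$. The laws $u=(-2y_2,0)$ and $u=(0,-2y_1)$ both stabilize the plant. Neither closes a loop around the uncertainty, so both have $J=0$. We will see that every path of stabilizing controllers between them, of any order, contains a point with $J\ge1$. $\square$

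### A. Main results

The choice in Example 1 can be made separately for each unstable mode.

**Theorem 1.** For every $n\ge1$ and $\varepsilon\in(0,\frac12)$, there is a plant (1) of order $n$, with scalar blocks and satisfying Assumption 1, with the following property. For all $\gamma\in[\varepsilon,\frac12]$ and $q\ge0$, the set $\mathcal K_\gamma^q$ meets at least
$$2\sum_{k=0}^{\lfloor q/2\rfloor}\binom{n-1}{k}$$
persistent components. This number is at least $2^{n-1}$ for $q\ge n$, and equals $2^n$ for $q\ge2n-2$.

Across all controller orders, no bound in terms of $n$ is possible, and the components need not be equally good.

**Theorem 2.** For every $\bar\gamma\ge16$, there are a constant $c>0$ and a plant (1) of order two, with scalar blocks and satisfying Assumption 1, for which a full-order controller achieves $J=0$ and the following hold at every level $\gamma\in[3,\bar\gamma]$.

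1. There are infinitely many persistent components on which $J\ge1$.
2. For every $q\ge2$, the set $\mathcal K^q_\gamma$ meets at least $cq$ of them.
3. Stabilizing controllers with $\|\mathbf T\|_\infty<\gamma$ exist, and they all lie in one of these components.

The proofs share one idea. Each feasible controller is certified by a frequency-dependent scaling, and its certificates form a convex set. The controllers certified by one scaling are connected by Lemma 1. Hence the components can be counted among the scalings, and only the values of a scaling at the poles of $G$ matter.

To make this precise, define the real vector space
$$V:=\{\phi\in\mathbb C^{\mathcal P}\mid \phi_{\bar p}=\overline{\phi_p}\}.$$
For $\phi\in V$, consider the Hankel operator on $L^2(0,\infty)$ with kernel
$$\sum_{p\in\mathcal P}R_p^{[\phi_p]}e^{-p(t+t')}. \tag{2}$$
It has rank $n$. Its smallest nonzero singular value $\sigma(\phi)$ is therefore positive and continuous in $\phi$. If $(A_\phi,B_\phi,C_\phi)$ is a real minimal realization of $\sum_pR_p^{[\phi_p]}/(s-p)$, then
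$$\sigma(\phi)^2=\lambda_{\min}(W_cW_o), \tag{3}$$
where $A_\phi W_c+W_cA_\phi^{\mathsf T}=B_\phi B_\phi^{\mathsf T}$ and $A_\phi^{\mathsf T}W_o+W_oA_\phi=C_\phi^{\mathsf T}C_\phi$. Define the open set
$$\Omega_\gamma:=\{\phi\in V\mid\sigma(\phi)>1/\gamma\}.$$

**Proposition 1.** Under Assumption 1, for two blocks of any size, the persistent components at level $\gamma$ are in bijection with the components of $\Omega_\gamma$. The infimum of $J$ on a persistent component equals the infimum of $1/\sigma$ on the corresponding component of $\Omega_\gamma$.

### B. Detailed proof of Proposition 1

Let $\mathcal F$ be the real vector space of functions $f$ that are analytic in the open right half-plane, continuous on its closure including $\infty$, and satisfy $f(\bar s)=\overline{f(s)}$. We give it the supremum norm. For stabilizing $\mathsf K$, put
$$N(\mathsf K,f):=\sup_\omega\big\|\mathbf T(j\omega)^{[f(j\omega)]}\big\|.$$
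This is continuous in $\mathsf K$ at each fixed order. The factorization of $M^{[x]}$ gives
$$N(\mathsf K,f)\le e^{\|f-\tilde f\|}N(\mathsf K,\tilde f)\qquad(f,\tilde f\in\mathcal F). \tag{4}$$

Call $f\in\mathcal F$ a *rational scaling* if $d=e^f$ is rational. Then $d$ and $1/d$ are proper and stable. Rational scalings are dense in $\mathcal F$: real polynomials in $(1-s)/(1+s)$ are dense, and $k\log(1+f/k)\to f$ uniformly as $k\to\infty$.

For a rational scaling, attach the filter $\operatorname{diag}(d^{-1}I,I)$ to $w$ and the filter $\operatorname{diag}(dI,I)$ to $z$. The resulting *scaled plant* satisfies the hypotheses of Lemma 1 and has the same stabilizing controllers as (1). Its closed-loop $\mathcal H_\infty$ norm is $N(\mathsf K,f)$.

The next lemma collects standard facts.

**Lemma 2.** The function $N(\mathsf K,\cdot)$ is convex, and $J(\mathsf K)=\inf_{f\in\mathcal F}N(\mathsf K,f)$.

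*Proof.* The map $x\mapsto M^{[x]}$ is entire, and its norm depends only on $\operatorname{Re}x$. By the three-lines theorem this norm is log-convex, hence convex, in $\operatorname{Re}x$. Convexity of $N(\mathsf K,\cdot)$ follows.

For two complex full blocks, $\mu(M)=\inf_{x\in\mathbb R}\|M^{[x]}\|$ by [7]. Hence $J\le N$.

Now suppose $J(\mathsf K)<\gamma$. At each $\omega\in[0,\infty]$, the real $x$ with $\|\mathbf T(j\omega)^{[x]}\|<\gamma$ form a nonempty interval, and each such $x$ also works at nearby frequencies. A partition of unity gives a continuous choice $x(\omega)$. Write $(1-j\omega)/(1+j\omega)=e^{-j\vartheta}$ with $\vartheta\in[0,\pi]$, and approximate $x$ uniformly by a cosine polynomial in $\vartheta$. That polynomial is the real part of some $f\in\mathcal F$. By compactness and conjugate symmetry, a close enough approximation gives $N(\mathsf K,f)<\gamma$. $\square$

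Define $E:\mathcal F\to V$ by $Ef=(f(p))_{p\in\mathcal P}$. This map is linear and continuous. It is onto by polynomial interpolation in $(1-s)/(1+s)$.

**Lemma 3.** For every $f\in\mathcal F$, the infimum of $N(\mathsf K,f)$ over stabilizing controllers of all orders is $1/\sigma(Ef)$.

*Proof.* We use Glover's theorem [14]. Let $H$ be real rational, strictly proper and unstable, with no imaginary poles, and let $H_u$ be its antistable part. Then the infimum of $\|K(I-HK)^{-1}\|_\infty$ over stabilizing $K$ is the reciprocal of the smallest Hankel singular value of $H_u(-s)$.

Let $f$ be a rational scaling. The map $K\mapsto K^{[f]}$ is a bijection from the stabilizing controllers of $G$ to those of $G^{[f]}$, and
$$\mathbf T^{[f]}=K^{[f]}(I-G^{[f]}K^{[f]})^{-1}.$$
The antistable part of $G^{[f]}$ is $\sum_pR_p^{[f(p)]}/(s-p)$. This proves the formula for rational scalings. The infimum is continuous in $f$ by (4), and so is $1/\sigma(Ef)$. Density completes the proof. $\square$

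**Proof of Proposition 1.** Let $J(\mathsf K)<\gamma$. By Lemmas 2 and 3, the set $\{Ef\mid N(\mathsf K,f)<\gamma\}$ is a nonempty convex subset of $\Omega_\gamma$. It therefore lies in one component of $\Omega_\gamma$, which we call the *label* of $\mathsf K$.

Padding does not change the label. The label is also locally constant on $\mathcal K_\gamma^q$, since a scaling that certifies $\mathsf K$ certifies all nearby controllers. Thus each persistent component has one label. Every component of $\Omega_\gamma$ occurs as a label, by Lemma 3 and the surjectivity of $E$.

It remains to show that each label $U$ belongs to only one persistent component. For $f\in E^{-1}(U)$, there are controllers with $N(\mathsf K,f)<\gamma$. By (4), any two of them satisfy the same inequality for a common rational scaling near $f$. Lemma 1, applied to the scaled plant, puts them in the same persistent component. Call it $\mathcal C(f)$.

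By (4) again, $\mathcal C(f)$ is locally constant in $f$. The set $E^{-1}(U)$ is homeomorphic to $U\times\ker E$, so it is connected. Hence $\mathcal C(f)$ is constant on it, which proves the bijection.

Finally, both infima in the proposition equal the infimum of $N(\mathsf K,f)$ over pairs with $Ef\in U$ and $N(\mathsf K,f)<\gamma$. This follows from Lemma 2 for $J$ and from Lemma 3 for $1/\sigma$. $\square$

The label depends only on $K(s)$. Consequently, no similarity transformation relates two different persistent components.

### C. Detailed proof of Theorem 1

Fix $L>0$ with $2e^{-L}<\varepsilon$. For a large number $\Lambda$, set
$$p_i=\Lambda^{4i},\qquad \beta(s)=\prod_{i=1}^n\frac{s+p_i}{s-p_i},\qquad g=\frac{\beta-1}{2},\qquad G=g\begin{bmatrix}1&1\\1&1\end{bmatrix}.$$
A minimal realization of $G$ has order $n$ and satisfies Assumption 1. Here $V=\mathbb R^n$. All limits below are taken as $\Lambda\to\infty$ with $n$ and $L$ fixed.

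*Step 1: different orthants are separated.* The residue of $g$ at $p_i$ is
$$r_i=p_i\prod_{k\ne i}\frac{p_i+p_k}{p_i-p_k},$$
so $|r_i|/p_i\to1$. Use a diagonal realization in (3). Testing the generalized Rayleigh quotient on $e_i$ gives
$$\sigma(\phi)^2\le\frac{(W_o)_{ii}}{(W_c^{-1})_{ii}}\le(W_o)_{ii}(W_c)_{ii}=\Big(\frac{|r_i|}{p_i}\cosh\phi_i\Big)^2 .$$
For large $\Lambda$, we thus have $\sigma\le2$ on every hyperplane $\phi_i=0$. If $\gamma\le\frac12$, each component of $\Omega_\gamma$ lies in one open orthant.

*Step 2: a controller for each orthant.* Fix $v\in\{\pm1\}^n$ and let $S=\{i<n\mid v_i\neq v_{i+1}\}$. Write $\ell_a(s)=a/(s+a)$. For $i\in S$, put
$$a_i=(-1)^{n-i}\Lambda^{4i+1},\qquad c_i=\Lambda^{4i+2},\qquad b_i=(-1)^{n-i}\Lambda^{4i+3}.$$
With $[\,\cdot\,]$ denoting an indicator, define
$$h_{\pm}=[v_n=\pm1]+\sum_{i\in S}\big([v_i=\pm1]\,\ell_{a_i}-[v_{i+1}=\pm1]\,\ell_{b_i}\big),$$
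$$K=-2\begin{bmatrix}0&h_+\\h_-&0\end{bmatrix},\qquad f=-L\Big(v_n+\sum_{i\in S}(v_i-v_{i+1})\ell_{c_i}\Big).$$
Then $f\in\mathcal F$. Realize $K$ with one state for each $\ell_{a_i}$ and each $\ell_{b_i}$, so that its order is $2|S|$. Near frequency $p_i$, it acts as one of the two laws in Example 1, selected by $v_i$.

Direct calculation gives
$$\rho:=\det(I-GK)=1+(\beta-1)(h_++h_-),$$
$$\mathbf T=\frac1\rho\left(K+4g\,h_+h_-\begin{bmatrix}1&-1\\-1&1\end{bmatrix}\right). \tag{5}$$

*Step 3: estimates on the imaginary axis.* Define the all-pass function
$$\alpha=\prod_{i\in S,\ n-i\text{ odd}}(1-2\ell_{a_i})(1-2\ell_{b_i}).$$
Write $\approx$ for equality up to $O(\Lambda^{-1/2})$, uniformly in frequency. Given $\omega\ne0$, choose an integer $m$ with $|\log_\Lambda|\omega|-m|\le\frac12$. At $s=j\omega$, we have $|\ell_a|\le1$ and $|1-\ell_a|\le1$ for all real $a$. Moreover, $\ell_a\approx1$ if $|a|\ge\Lambda^{m+1}$, and $\ell_a\approx0$ if $|a|\le\Lambda^{m-1}$.

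Suppose first that $m\in\{4i+1,4i+2,4i+3\}$ for some $i\in S$. Then $\beta\approx(-1)^{n-i}$. The sums defining $h_\pm$ and $f$ telescope, and we obtain these approximate values:

| $m$ | $h_{v_i}$ | $h_{v_{i+1}}$ | $f$ | $\rho$ and $\beta\alpha$, for $n-i$ even | $\rho$ and $\beta\alpha$, for $n-i$ odd |
|---|---|---|---|---|---|
| $4i+1$ | $\ell_{a_i}$ | $0$ | $-Lv_i$ | $1$ | $1-2\ell_{a_i}$ |
| $4i+2$ | $0$ | $0$ | bounded | $1$ | $1$ |
| $4i+3$ | $0$ | $1-\ell_{b_i}$ | $-Lv_{i+1}$ | $1$ | $2\ell_{b_i}-1$ |

For every other $m$, there is a sign $v_*$ with $h_{v_*}\approx1$, $h_{-v_*}\approx0$ and $f\approx-Lv_*$. In that case $\alpha\approx1$ and $\rho\approx\beta$.

In all cases, and by continuity also at $\omega=0$ and $\omega=\infty$,
$$\rho\approx\beta\alpha,\qquad h_+h_-\approx0,\qquad \|K^{[f]}\|\le2e^{-L}+o(1). \tag{6}$$

*Step 4: stability.* The polynomial
$$\chi:=\det(sI-A)\det(sI-A_{\mathsf K})\,\beta\alpha=\prod_{i=1}^n(s+p_i)\prod_{i\in S}(s+|a_i|)(s+|b_i|)$$
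is Hurwitz. Therefore $\det(sI-A_{\rm cl})/\chi=\rho/(\beta\alpha)$ is proper and stable. Since $|\beta\alpha|=1$ on the imaginary axis, (6) shows that this ratio is within $\frac12$ of $1$ there for large $\Lambda$. By the maximum principle, it has no zeros in the closed right half-plane. Hence $\mathsf K$ is stabilizing.

*Step 5: counting.* The functions $g$ and $f$ are bounded on the imaginary axis, uniformly in $\Lambda$. So (5) and (6) give
$$N(\mathsf K,f)\le2e^{-L}+o(1)<\varepsilon.$$
Also, $f(p_i)\to-Lv_i$. For large $\Lambda$, the label of $\mathsf K$ thus lies in the orthant with sign pattern $-v$.

One value of $\Lambda$ works for all of the finitely many patterns. By Step 1, different patterns give different persistent components. There are $2\binom{n-1}{k}$ patterns with $|S|=k$, and their controllers can be padded to order $q$ whenever $2k\le q$. This gives the stated sum. Its lower bound for $q\ge n$ follows from the symmetry of the binomial coefficients. $\square$

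### D. Detailed proof of Theorem 2

Let $\eta=1/(16\bar\gamma^2)$, $p=1+j\eta$ and $\zeta=e^{j\pi/4}$. Define
$$G(s)=\frac{R}{s-p}+\frac{\bar R}{s-\bar p},\qquad R=\begin{bmatrix}1&\zeta\\ \zeta&j\end{bmatrix}.$$
Since $R$ has rank one, $G$ is real with McMillan degree two.

The entry $G_{21}$ has both poles, so a second-order controller from $y_2$ to $u_1$ stabilizes the plant. Its closed-loop map is strictly upper triangular, and hence $J=0$.

Identify $V$ with $\mathbb C$ through $\phi_p=x+j\theta$. As a function of $\tau=t+t'$, the kernel (2) is $2e^{-\tau}\operatorname{Re}(R^{[\phi]}e^{-j\eta\tau})$. We compare it with $2e^{-\tau}M$, where
$$M=\operatorname{Re}R^{[\phi]}=\begin{bmatrix}1&e^x\cos(\theta+\pi/4)\\ e^{-x}\cos(\theta-\pi/4)&0\end{bmatrix}.$$
The Hankel operator of the second kernel has the same nonzero singular values as $M$. The norm of a Hankel operator is at most the $L^1$ norm of its kernel function, and $\|R^{[\phi]}\|=2\cosh x$. Thus, for $|x|\le\log(2\bar\gamma)$,
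$$|\sigma(\phi)-\sigma_{\min}(M)|\le\int_0^\infty2e^{-\tau}\,\eta\tau\cdot2\cosh x\,d\tau=4\eta\cosh x\le\frac1{2\bar\gamma}. \tag{7}$$
The second column and second row of $M$ give
$$\sigma_{\min}(M)\le\min\{e^x|\cos(\theta+\pi/4)|,\ e^{-x}|\cos(\theta-\pi/4)|\}. \tag{8}$$

For $k\in\mathbb Z$, consider the disjoint rectangles
$$Q_k=\{x+j\theta: |x|<\log(2\bar\gamma),\ |\theta-k\pi/2|<\pi/4\}.$$
We need three estimates.

- **On the boundary of $Q_k$,** either one cosine vanishes or $e^{-|x|}=1/(2\bar\gamma)$. By (7) and (8), $\sigma\le1/\bar\gamma$.
- **Inside $Q_k$,** the two terms in (8) have product $\frac12|\cos2\theta|$. Hence $\sigma\le1/\sqrt2+1/32<1$.
- **At the center $jk\pi/2$,** the squared Frobenius norm of $M$ is $2$ and $|\det M|=\frac12$. Hence $\sigma_{\min}(M)=(\sqrt3-1)/2$, and $\sigma\ge(\sqrt3-1)/2-1/32>1/3$.

For $\gamma\in[3,\bar\gamma]$, the center of $Q_k$ therefore lies in a component $U_k\subset Q_k$ of $\Omega_\gamma$, on which $1/\sigma>1$. Statement 1 follows from Proposition 1. Statement 3 follows from Lemma 3, since $N(\mathsf K,0)=\|\mathbf T\|_\infty$ and $0\in U_0$.

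For Statement 2, fix an integer $\nu$ with $\nu\arctan(\eta/2)>\pi/2$, and consider
$$f_1(s)=\nu\log\frac{s+1}{s+a}+b,\qquad a>1,\quad b\in\mathbb R.$$
As $a$ varies, $\operatorname{Im}f_1(p)$ takes every value in $(0,\nu\arctan(\eta/2))$. We can thus choose $a$ and $b$ so that $f_1(p)=j\pi/2$.

Then $kf_1$ is a rational scaling whose value at $p$ is the center of $Q_k$. Its scaled plant has order $2+2|k|\nu$. By Lemmas 1 and 3, some controller of that order has label $U_k$. Hence $\mathcal K_\gamma^q$ meets at least
$$2\Big\lfloor\frac{q-2}{2\nu}\Big\rfloor+1\ge\frac{q}{2+2\nu}$$
of these persistent components. $\square$

### E. Implications for robust policy optimization

A common way to start $\mu$-synthesis is to solve the unscaled $\mathcal H_\infty$ problem. On the plant of Theorem 2, this choice traps both continuous descent and $D$–$K$ iteration.

**Corollary 1.** For the plant of Theorem 2, let $\mathsf K_0$ be stabilizing with $\|\mathbf T\|_\infty<3$.

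1. Every path of stabilizing controllers from a padding of $\mathsf K_0$ to a controller with $J<1$ contains a point with $J\ge\bar\gamma$.
2. Suppose stabilizing controllers $\mathsf K_t$, of any orders, and scalings $f_t\in\mathcal F$ satisfy $N(\mathsf K_{t-1},f_t)<\bar\gamma$ and $N(\mathsf K_t,f_t)<\bar\gamma$ for all $t\ge1$. Then $J(\mathsf K_t)\ge1$ for all $t$.

*Proof.* Work at level $\bar\gamma$. The first claim follows from Statement 3 of Theorem 2. In the second, consecutive controllers share a certificate, so all have label $U_0$. $\square$

Since $J^\star=0$ is attained at full order, [1, Corollary 1] has no analogue for two blocks. The factor by which the cost must first increase, at least $\bar\gamma/3$, can be made arbitrarily large.

## IV. Sublevel Sets with Two Matrix Blocks

With larger blocks, several subsystems can share poles and impose joint conditions on $\phi$. This lets us prescribe which components occur. Throughout this section the controller order is unrestricted, and the sizes of the two blocks grow with the instance.

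**Theorem 3.** Given a 3-CNF formula $F$ and an integer $\bar\gamma\ge4$, one can construct a plant (1) with rational data, two blocks and Assumption 1, in time polynomial in the size of $F$ and $\log\bar\gamma$, with the following property. At every level $\gamma\in[4,\bar\gamma]$, its persistent components are in bijection with the satisfying assignments of $F$.

Thus $J^\star<4$ if $F$ is satisfiable, and $J^\star\ge\bar\gamma$ otherwise. The order $n$ of the constructed plant is linear in the size of $F$ and does not depend on $\bar\gamma$. Taking $\bar\gamma=2^{2n^k+2}$ gives the following.

**Corollary 2.** For every fixed integer $k\ge1$, it is NP-hard to approximate $J^\star$ within a factor $2^{n^k}$ for rational plants of order $n$ with two complex full blocks.

In [1], a feasible controller is always connected to an optimal one when the optimum is attained. With two blocks, even an approximate version of this property is hard to test.

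**Theorem 4.** Fix an integer $r\ge3$ and let $\gamma=3r$. Consider rational plants (1) with two blocks and Assumption 1, for which $J^\star<3$ and some stabilizing controller has $\|\mathbf T\|_\infty<\gamma$. All such controllers lie in one persistent component at level $\gamma$. It is PSPACE-hard to distinguish whether this component contains a controller with $J<3$ or satisfies $J\ge r$ throughout.

## V. An Illustrative Example

For Example 1, we have $G(s)=\mathbf 1\mathbf 1^{\mathsf T}/(s-1)$, and (3) gives $\sigma(\phi)=\cosh\phi$ on $V=\mathbb R$. The set $\Omega_\gamma$ consists of two half-lines when $0<\gamma\le1$, and is the whole line when $\gamma>1$. So there are exactly two persistent components in the first case and one in the second. For $\gamma\le1$, the two laws of Example 1 are certified by large constant scalings of opposite signs, and therefore lie in different components.

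The barrier of height one is attained by the static gains
$$K_\lambda=-2\begin{bmatrix}1-\lambda\\ \lambda\end{bmatrix}\begin{bmatrix}\lambda&1-\lambda\end{bmatrix},\qquad0\le\lambda\le1,$$
which join the two laws. Here $\mathbf T=\frac{s-1}{s+1}K_\lambda$. For scalar blocks, $\mu(ab^{\mathsf T})=|a_1b_1|+|a_2b_2|$, so $J(K_\lambda)=4\lambda(1-\lambda)$. By Proposition 1, no path of dynamic controllers has a lower peak.

## VI. Conclusions

The connectivity theorem of Hu and Zheng is sharp in the number of uncertainty blocks. Two scalar blocks can give exponentially many components at full order (Theorem 1), and infinitely many suboptimal components across all orders (Theorem 2). Two matrix blocks make synthesis NP-hard and reachability of good controllers PSPACE-hard when the controller order is unrestricted (Theorems 3 and 4). Our hardness proofs need blocks of growing size. We leave open whether synthesis with two scalar blocks is also NP-hard.

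## Appendix

### A. Subsystems that represent clauses

Let $F$ be a 3-CNF formula. We regard each clause as a set of one to three literals, and discard clauses containing a complementary pair $\{i,\bar i\}$. Given a rational $\kappa>0$, assign distinct, equally spaced rational poles $p_i\in[1,1+\kappa]$ to all the literals $i$, two for each variable. A point $\phi\in V$ will have one real coordinate per literal.

Our plants are direct sums of minimal subsystems, each with its own states, inputs and outputs. Every input and output is assigned to group 1 or group 2. Such a sum is minimal, and its Hankel operator (2) is the direct sum of those of the subsystems. Hence $\sigma(\phi)$ is the minimum of the subsystems' values, and $\Omega_\gamma$ is the intersection of their constraints.

For a set $\mathcal I$ of one to three literals and weights $\kappa_i>0$, define the subsystem $\Sigma^+_{\mathcal I}$ by
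$$\dot x_i=p_ix_i+2p_iu_i\quad(i\in\mathcal I),\qquad y'=(\kappa_ix_i)_{i\in\mathcal I},\qquad y''=\Pi x,$$
where $\Pi=I-\mathbf 1\mathbf 1^{\mathsf T}/|\mathcal I|$. Put $y'$ in group 1, and put $u$ and $y''$ in group 2. Define $\Sigma^-_{\mathcal I}$ by exchanging the two groups.

**Lemma 4.** For $\Sigma^\pm_{\mathcal I}$, let $\tau=\max_{i\in\mathcal I}\kappa_ie^{\pm\phi_i}$. Then
$$\tfrac16\min\{1,\tau^2\}-\kappa^2\le\sigma(\phi)^2\le\tau^2+\kappa^2 .$$

*Proof.* Scaling replaces $\kappa_i$ by $\kappa_ie^{\pm\phi_i}$ and changes nothing else. We have $W_c=\operatorname{diag}(2p_i)$. By (3), $\sigma^2$ is the smallest eigenvalue of
$$W_c^{1/2}W_oW_c^{1/2}=\operatorname{diag}(\kappa_i^2e^{\pm2\phi_i})+\Big[\Pi_{ik}\frac{2\sqrt{p_ip_k}}{p_i+p_k}\Big]_{i,k\in\mathcal I}.$$
Since $0\le1-2\sqrt{p_ip_k}/(p_i+p_k)\le\kappa^2/8$, a row-sum bound shows that the last matrix is within $\kappa^2$ of $\Pi$ in norm. Testing on $\mathbf 1$ gives the upper bound.

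For the lower bound, let $i$ attain $\tau$. The diagonal term plus $\Pi$ dominates $\min\{1,\tau^2\}(\Pi+e_ie_i^{\mathsf T})$. The smallest eigenvalue of $\Pi+e_ie_i^{\mathsf T}$ is $1-\sqrt{1-1/|\mathcal I|}\ge\frac16$. $\square$

### B. Proof of Theorem 3

Set $\kappa=1/(5\bar\gamma)$ and take all weights $\kappa_i=4\kappa$. Form the direct sum of:

- $\Sigma^+_{\mathcal I}$ for each clause $\mathcal I$;
- $\Sigma^+_{\{i,\bar i\}}$ and $\Sigma^-_{\{i,\bar i\}}$ for each complementary pair;
- the $2\times2$ system $\kappa p_i\mathbf 1\mathbf 1^{\mathsf T}/(s-p_i)$ for each literal $i$, with one input and one output in each group.

The data are rational and have polynomial size. Let $\gamma\in[4,\bar\gamma]$, so that $5\kappa\le1/\gamma$.

A subsystem of the third kind has $\sigma=\kappa\cosh\phi_i$. It imposes exactly the condition
$$|\phi_i|>\lambda:=\operatorname{arccosh}\frac1{\kappa\gamma}>0,$$
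which implies $\kappa e^{|\phi_i|}>1/\gamma$. Assume these conditions for all $i$, and apply Lemma 4 to $\Sigma_{\mathcal I}^\pm$. There are two cases.

- If $\pm\phi_i<0$ for all $i\in\mathcal I$, then $\sigma^2\le17\kappa^2<\gamma^{-2}$.
- Otherwise $\tau>4/\gamma$, and $\sigma^2\ge\big(\frac{16}{6}-\frac1{25}\big)\gamma^{-2}>\gamma^{-2}$.

Call literal $i$ true when $\phi_i>0$. The subsystems $\Sigma^\pm_{\mathcal I}$ then require precisely that each complementary pair has exactly one true literal and that each clause has a true literal.

Thus $\Omega_\gamma$ is the disjoint union, over the satisfying assignments, of the nonempty open convex sets
$$\{\phi\mid\phi_i>\lambda\text{ for true literals},\ \phi_i<-\lambda\text{ for false literals}\}.$$
Proposition 1 finishes the proof. $\square$

### C. Proof of Theorem 4

All stabilizing controllers with $\|\mathbf T\|_\infty<\gamma$ are certified by $f=0$. They therefore lie in the persistent component whose label contains $\phi=0$.

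The *solution graph* of $F$ has the satisfying assignments as vertices, with an edge when two differ in one variable. Given a 3-CNF formula and two solutions $\mathsf a,\mathsf b$, deciding whether they are connected in this graph is PSPACE-complete [18]. We reduce from this problem.

Write $\mathsf a_i=1$ if literal $i$ is true under $\mathsf a$ and $\mathsf a_i=-1$ otherwise, and likewise for $\mathsf b$. Set
$$\kappa=\frac1{6r},\qquad L=\log\frac1\kappa,\qquad\psi=\phi+L\mathsf a.$$
In $\Sigma^\pm_{\mathcal I}$, use the rational weights $\kappa_i=\kappa e^{\pm L\mathsf a_i}\in\{1,\kappa^2\}$, so that $\tau=\kappa\max_{i\in\mathcal I}e^{\pm\psi_i}$. Form the direct sum of:

- $\Sigma^+_{\mathcal I}$ for each clause $\mathcal I$;
- $\Sigma^-_{\{i,\bar i\}}$ for each complementary pair;
- for each literal with $\mathsf b_i=1$, a *target subsystem* $\dot x=p_ix+2p_iu$. Its output $\kappa e^{L\mathsf a_i}x$ is in group 1. Its input and its second output $x/(2r)$ are in group 2.

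By (3), a target subsystem has
$$\sigma^2=\frac1{4r^2}+\kappa^2e^{2\psi_i}. \tag{9}$$
This always exceeds $\gamma^{-2}$, so the target subsystems do not restrict $\Omega_\gamma$. For $\Sigma^\pm_{\mathcal I}$, Lemma 4 gives
$$\begin{aligned}\sigma^2&\le2\kappa^2<\gamma^{-2}&&\text{if }\pm\psi_i\le0\text{ for all }i\in\mathcal I,\\ \sigma^2&\ge\tfrac16-\kappa^2>\tfrac19&&\text{if }\pm\psi_i\ge L\text{ for some }i\in\mathcal I.\end{aligned} \tag{10}$$

We now describe points of $V$ by $\psi$. The point $\psi=L\mathsf a$, which is $\phi=0$, lies in $\Omega_\gamma$. Let $U$ be its component. By Lemma 3, some stabilizing controller has $\|\mathbf T\|_\infty<\gamma$. At $\psi=L\mathsf b$, every subsystem has $\sigma>\frac13$, so $J^\star<3$. The plant therefore belongs to the class in the theorem.

*Suppose $\mathsf a$ and $\mathsf b$ are connected.* Follow a path between them in the solution graph. When literal $i$ changes from true to false, first lower $\psi_i$ from $L$ to $-L$, and then raise $\psi_{\bar i}$ from $-L$ to $L$.

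During this move, every complementary pair has a coordinate equal to $-L$. Both ends of the edge satisfy $F$, and no clause contains both $i$ and $\bar i$. Hence every clause has a true literal outside $\{i,\bar i\}$, whose coordinate stays at $L$. By (10), the move stays in $\Omega_\gamma$. It follows that $L\mathsf b\in U$, and Proposition 1 gives a controller with label $U$ and $J<3$.

*Suppose they are not connected.* For a point $\psi$ of $\Omega_\gamma$, let $Z(\psi)$ be the set of assignments that make true every literal with $\psi_i>0$. By (10), these literals contain no complementary pair and meet every clause. So $Z(\psi)$ is a nonempty subcube of solutions, and it lies in one component of the solution graph.

For $\psi'$ near $\psi$ we have $Z(\psi')\subseteq Z(\psi)$. This graph component is therefore locally constant. On $U$ it is the component of $\mathsf a$, so $Z(\psi)\ne\{\mathsf b\}$ throughout $U$.

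Every point of $U$ thus has a literal with $\mathsf b_i=1$ and $\psi_i\le0$. By (9),
$$\sigma^2\le\frac1{4r^2}+\kappa^2<\frac1{r^2}$$
there. Proposition 1 gives $J\ge r$ on the whole persistent component. $\square$
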